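# Converting Predictive Linear-Gaussian Models to Linear Dynamical Systems with Independent Noise: A Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Rudary and Singh showed that a linear dynamical system (LDS) with independent process and observation noise can be written as a predictive linear-Gaussian model (PLG) of the same dimension. We ask what it costs to go back, and give a formula for the smallest dimension $d$ of an LDS equivalent to a given PLG. For standard $n$-dimensional PLGs whose state covers all $m$ elements of the next observation, the values that $d$ takes on sets of positive measure are exactly $n+\lfloor m/2\rfloor,\dots,n+m$. Our main result is that $d$ can be estimated within a factor of 2 in polynomial time, and that every smaller constant factor is NP-hard. The hard instances are stable, nonstationary and have $m=n$. They can be learned efficiently as PLGs. Unless NP = RP, they cannot be learned efficiently as LDSs of dimension $(2-\epsilon)d$, even to total variation distance 0.99 on trajectories of length $n^2$.

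## 1 Introduction

A linear dynamical system (LDS) explains observations by a noisy latent process, seen through sensors that add independent noise of their own. The predictive linear-Gaussian model (PLG) has no latent process. Its state is the distribution of a few future observations (Rudary, Singh, & Wingate 2005). Rudary & Singh (2008) extended the PLG to vector-valued observations and proved that every $n$-dimensional LDS has an equivalent $n$-dimensional PLG. Their motivation was learning: PLG parameters come from regressions and sample covariances, whereas LDS parameters are often fitted by local search.

Suppose that a PLG has been learned from data generated by a small LDS. Can a small LDS be recovered from it? If this were easy, the PLG's advantage in learning would be only a convenience. One might expect it to be easy, since minimal realization of linear systems is usually a matter of linear algebra.

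Here we show that it is hard, and we find the exact approximation threshold. Every $n$-dimensional PLG has an equivalent LDS of dimension at most $2n$. For every $\delta>0$, it is NP-hard to tell a PLG that needs at most $(1+\delta)n$ latent dimensions from one that cannot be even roughly approximated with $(2-\delta)n$. The same factor limits LDS minimization, learning from samples, and likelihood maximization. We also determine how many extra dimensions a typical PLG needs.

These results depend on the independence of the two noise sources, which is part of the definition of an LDS in Rudary & Singh (2008). The hardness results also use a growing number of sensors and trajectories that start from a nonstationary distribution. Section 4 discusses earlier work.

## 2 From PLGs Back to LDSs

At each time $t=1,2,\dots$ there is an action $u_t$ and an observation $Y_t\in\mathbb R^m$, whose elements we call *sensors*. Two models are *equivalent* if they give the observations the same distribution for every action sequence.

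We write $K(s,t)=\mathrm{Cov}[Y_s,Y_t]$. These blocks form an infinite matrix $K$, and $K_N$ is its restriction to the first $N$ time steps. The block diagonal matrix with blocks $R$ is $I\otimes R$. Inequalities between infinite matrices are tested on finitely supported sequences, and $\|\cdot\|$ is the operator norm.

### 2.1 The Two Models

**The LDS.** The model is
$$X_{t+1}=AX_t+Bu_t+\omega_{t+1},\qquad Y_t=HX_t+\nu_t .$$
The Gaussian vectors $X_1$, $\omega_t\sim\mathcal N(0,Q)$ and $\nu_t\sim\mathcal N(0,R)$ are mutually independent. Their covariances may be full or singular, and $A$ need not be stable. The dimension of the LDS is the length of $X_t$.

**The PLG.** A *skyline* is a list of heights $\tau_1,\dots,\tau_m$ with sum $n$. It defines a vector $Z_t$ made up of the stacks $Y^i_{t+1},\dots,Y^i_{t+\tau_i}$. The state consists of a vector $\mu_t\in\mathbb R^n$ and a symmetric matrix $\Sigma_t$. Put
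$$\Lambda_t=J\Sigma_tJ^\top+\Sigma_{\rm adj},\qquad f_t=(G\Sigma_t+C_\eta^\top)J^\top,\qquad \Sigma_*=GC_\eta+C_\eta^\top G^\top+\Sigma_\eta .$$
Given the history, $Y_{t+1}\sim\mathcal N(J\mu_t,\Lambda_t)$, and the state is updated by
$$\mu_{t+1}=G\mu_t+Lu_{t+1}+f_t\Lambda_t^{-1}(Y_{t+1}-J\mu_t),\qquad \Sigma_{t+1}=G\Sigma_tG^\top+\Sigma_*-f_t\Lambda_t^{-1}f_t^\top .$$
We index actions so that $u_t$ first affects $Y_{t+1}$ in both models. A PLG is *valid* if every $\Lambda_t$ is positive definite.

A PLG is *standard* if $\Sigma_{\rm adj}=0$. In the absence of actions, its update is derived from $Y_{t+1}=JZ_t$ and $Z_{t+1}=GZ_t+\eta_{t+1}$. Given the history, $\eta_{t+1}$ has mean zero, variance $\Sigma_\eta$, and $\mathrm{Cov}[Z_t,\eta_{t+1}]=C_\eta$.

**Definition 1.** *The LDS dimension $d$ of a model is the smallest dimension of an equivalent LDS.*

**Moments.** We will pass between the two models through a third, in which the noise sources may be correlated:
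$$x_{t+1}=Gx_t+Lu_t+w_t,\qquad Y_t=Jx_t+v_t. \tag{1}$$
Here $x_1\sim\mathcal N(\mu_0,P)$, and the pairs $(w_t,v_t)\sim\mathcal N(0,\Psi)$ are independent of each other and of $x_1$. An LDS is the case $\Psi_{12}=0$.

**Lemma 1.** *A valid PLG, or a model of the form (1), defines a Gaussian process with*
$$\begin{aligned}
\mathrm E[Y_t]&=JG^{t-1}\mu_0+\textstyle\sum_{s<t}JG^{t-s-1}Lu_s,\\
K(1,1)&=\Lambda_0,\qquad K(s+1,1)=JG^{s-1}f_0,\\
K(s+1,t+1)-K(s,t)&=JG^{s-1}\Delta\,(JG^{t-1})^\top .
\end{aligned}\tag{2}$$
*For a PLG, $\Delta=G\Sigma_0G^\top+\Sigma_*-\Sigma_0$. For (1), the matrices $\Delta,f_0,\Lambda_0$ are defined by*
$$\begin{pmatrix}P+\Delta&f_0\\ f_0^\top&\Lambda_0\end{pmatrix}=\begin{pmatrix}G\\J\end{pmatrix}P\begin{pmatrix}G\\J\end{pmatrix}^{\!\top}+\Psi. \tag{3}$$
*Conversely, a PLG is valid if the symmetric matrix $K$ defined by (2) is positive definite.*

*Proof.* In a valid PLG the errors $Y_{t+1}-J\mu_t$ are independent Gaussians with variances $\Lambda_t$. This gives the mean. It also shows that $P_t=\Sigma_{t-1}+\mathrm{Var}[\mu_{t-1}]$ satisfies $P_{t+1}=GP_tG^\top+\Sigma_*$, and that
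$$K(t,t)=JP_tJ^\top+\Sigma_{\rm adj},\qquad K(s,t)=JG^{s-t-1}(GP_tJ^\top+C_\eta^\top J^\top)\quad(s>t). \tag{4}$$
Since $P_{t+1}-P_t=G^{t-1}\Delta(G^{t-1})^\top$, (2) follows. For (1), the same formulas hold with $P_t=\mathrm{Var}[x_t]$ and with $\Psi_{11},\Psi_{12},\Psi_{22}$ in place of $\Sigma_*,C_\eta^\top J^\top,\Sigma_{\rm adj}$.

For the converse, suppose that $\Lambda_0,\dots,\Lambda_{t-1}\succ0$. The same calculation identifies $\Lambda_t$ as the Schur complement of $K_t$ in $K_{t+1}$, so $\Lambda_t\succ0$. ∎

We call $(G,J,L,\mu_0,\Lambda_0,f_0,\Delta)$ *moment data* of size $n$. The data are *observable* if the rows of $J,JG,JG^2,\dots$ span $\mathbb R^n$. They are *reduced* if, in addition, no proper $G$-invariant subspace contains $\mu_0$ and the columns of $L$, $f_0$ and $\Delta$.

Any moment data can be reduced in polynomial time without changing (2). One factors out $\bigcap_t\ker JG^t$ and then restricts to the smallest invariant subspace containing those vectors.

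### 2.2 A Formula for the LDS Dimension

An LDS splits the observations into a signal and white noise. The white noise covariances that can be split off form the set
$$\mathcal R=\{R\succeq0: I\otimes R\preceq K\}.$$
Once $R$ is chosen, the number of dimensions needed for the signal is a rank.

**Theorem 1.** *Let a valid PLG or an LDS have reduced moment data of size $n$. Then*
$$d=\min_{R\in\mathcal R}\ \operatorname{rank}M_R,\qquad M_R=\begin{pmatrix}G&f_0\\J&\Lambda_0-R\end{pmatrix},$$
*and $n\le d\le n+\min(n,m)$. If $G$ is invertible and $D=\Lambda_0-JG^{-1}f_0$, then*
$$d=n+\min_{R\in\mathcal R}\operatorname{rank}(D-R). \tag{5}$$

*Proof.* **Lower bound.** Take an equivalent LDS. Its $R$ belongs to $\mathcal R$, because $K-I\otimes R$ is the covariance of $(HX_t)_t$.

Let $\mathcal Y$ be the shift-invariant space of sequences $(HA^{s-1}x)_{s\ge1}$. By Lemma 1 applied to the LDS, $\mathcal Y$ contains the mean under zero actions and the responses to a single action. It also contains the columns of $(K(s+1,1))_s$ and of $(K(s+1,t+1)-K(s,t))_s$ for each $t$. Now express these sequences through the reduced data. The columns of the matrices $(JG^{t-1})^\top$ span $\mathbb R^n$, so the invariant subspace $\{x:(JG^{s-1}x)_s\in\mathcal Y\}$ contains $\mu_0$ and the columns of $L,f_0,\Delta$. It is therefore all of $\mathbb R^n$.

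The space $\mathcal Y$ also contains the columns of
$$(HA^{s-1}\mathrm{Var}[X_1]H^\top)_s=(\Lambda_0-R,\ Jf_0,\ JGf_0,\dots).$$
Thus the injective map $(x,y)\mapsto(y,Jx,JGx,\dots)$ sends every column of $M_R$ into $\mathcal Y$. So the LDS has dimension at least $\operatorname{rank}M_R$.

**A model of the signal.** Conversely, fix $R\in\mathcal R$. For a finitely supported sequence $a=(a_1,a_2,\dots)$ in $\mathbb R^m$, put
$$\varphi(a)=a^\top(K-I\otimes R)a\ge0,\qquad \xi(a)=\sum_t(JG^{t-1})^\top a_t .$$
The map $\xi$ is onto $\mathbb R^n$. Hence $\inf\{\varphi(a):\xi(a)=x\}$ is the square of a quotient of an inner-product seminorm, and equals $x^\top Px$ for some $P\succeq0$.

Let $a'=(y,a_1,a_2,\dots)$ and $x=\xi(a)$. Then $\xi(a')=G^\top x+J^\top y$, and (2) gives
$$\varphi(a')=\varphi(a)+x^\top\Delta x+2x^\top f_0y+y^\top(\Lambda_0-R)y .$$
Taking the infimum over $a$ with $x$ and $y$ fixed shows that
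$$\Psi:=\begin{pmatrix}P+\Delta&f_0\\ f_0^\top&\Lambda_0-R\end{pmatrix}-\begin{pmatrix}G\\J\end{pmatrix}P\begin{pmatrix}G\\J\end{pmatrix}^{\!\top}\succeq0. \tag{6}$$
By Lemma 1, model (1) with this $P$ and $\Psi$ has the required mean and has covariance $K-I\otimes R$.

**Removing the correlation.** Write $w_t=Fv_t+w_t'$, where $F=\Psi_{12}\Psi_{22}^\dagger$ and $w'_t$ is independent of $v_t$. Define
$$X_t=\begin{pmatrix}G\\J\end{pmatrix}x_t+\begin{pmatrix}F\\I\end{pmatrix}v_t .$$
The lower block of $X_t$ is the output of (1), and $x_{t+1}=(I\ \ 0)X_t+Lu_t+w_t'$. So $X_{t+1}$ is a fixed linear function of $X_t$, $u_t$ and $(w'_t,v_{t+1})$. These last pairs are i.i.d. and independent of $X_1$. Adding independent observation noise of variance $R$ gives an equivalent LDS.

The second term of $X_t$ lies in the range of the second block column of $\Psi$. By (6), $X_t$ therefore lies in the column space of $M_R$. Restricting the LDS to that space proves the formula for $d$. Equation (5) follows by taking a Schur complement.

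**The range of $d$.** Observability makes the first $n$ columns of $M_R$ independent, so $d\ge n$. For the upper bound, construct $P$ and $\Psi$ for $R=0$, and then set $R=\Psi_{22}-\Psi_{21}\Psi_{11}^\dagger\Psi_{12}\succeq0$. With the same $P$, the matrix (6) for this $R$ is still positive semidefinite. Its second block column has rank $\operatorname{rank}\Psi_{12}\le\min(n,m)$, so the construction gives $d\le n+\min(n,m)$. ∎

### 2.3 Typical PLGs

With scalar observations, going back costs at most one dimension. Vector observations bring a new obstruction: in (5), $R$ is symmetric but $D$ need not be.

Fix a skyline with every $\tau_i\ge1$, and consider standard PLGs in which $J$ reads the bottom element of each stack. As in Rudary & Singh (2008), only the top element of each stack receives noise, and the other rows of $G$ copy elements one level down. The free parameters are the top rows of $G$, the corresponding columns of $C_\eta$ and block of $\Sigma_\eta$, the initial state, and the action effects. They range over a Euclidean space.

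**Theorem 2.** *In this space, almost every valid PLG has $d\ge n+\lfloor m/2\rfloor$. Every integer from $n+\lfloor m/2\rfloor$ to $n+m$ is the LDS dimension throughout some nonempty open set of valid PLGs.*

Thus, when $m\ge2$, the PLGs that come from $n$-dimensional LDSs have measure zero.

*Proof.* **A base point.** Fix $0\le j\le\lceil m/2\rceil$. Let $\sigma_i=1$ for $i\le j$ and $\sigma_i=-1$ otherwise. Take independent stationary sensors, with mean zero and no action effects, whose spectral densities are
$$1+\frac{\sigma_i}{4}\cdot\frac{3}{5-4\cos\tau_i\theta}.$$
The second term contributes covariance $\sigma_i2^{-|l|}/4$ at lag $l\tau_i$, and nothing at other lags. So $Y^i_{t+\tau_i+1}-\frac12Y^i_{t+1}$ is independent of the history up to time $t$. Taking these as the noise terms gives a standard PLG with the chosen skyline and a stable $G$.

Let $U$ be the $n\times m$ matrix that inserts a vector into the tops of the stacks. At this base point,
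$$f_0=U\operatorname{diag}(\sigma_i/8),\qquad D=I,\qquad \Lambda_0-D=\operatorname{diag}(\sigma_i/4),\qquad K\succeq I\otimes(\pi_j+\tfrac1{12}I),$$
where $\pi_j$ projects onto the first $j$ sensors. The data are reduced, because of the copying rows and the form of $f_0$. Since $G$ is stable, (4) shows that $K$ is continuous in operator norm near this point. All nearby PLGs are therefore valid and reduced.

**The generic bound.** Write $C_\eta=CU^\top$ with $C$ free. Whenever $G$ is invertible,
$$D=-(JG^{-1}U)(JC)^\top .$$
The matrix $JG^{-1}U$ is invertible. Indeed, if $Gz=Uy$, the copying rows force all elements of $z$ above the bottom level to vanish, and $Jz=0$ then forces $z=0$. As $JC$ is a free $m\times m$ block, the map from parameters to the skew-symmetric matrix $\Omega=D-D^\top$ is a submersion.

Invertibility of $G$ and reducedness fail only on proper algebraic subsets, since they hold at the base point. So almost every PLG has both properties and has $\operatorname{rank}\Omega=2\lfloor m/2\rfloor$. For symmetric $R$ we have $\operatorname{rank}\Omega\le2\operatorname{rank}(D-R)$, and (5) gives the first claim.

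**An open set with $d=n+m-j$.** Every $R\in\mathcal R$ satisfies $R\preceq\Lambda_0$. Hence $v^\top(\Lambda_0-D)v\ge0$ on $\ker(D-R)$. Near the base point this form is negative definite on the last $m-j$ coordinates. So the kernel has dimension at most $j$, and $d\ge n+m-j$.

For the reverse inequality, let $S_0$ be the first $j$ columns of $I$. Because $j\le\lceil m/2\rceil$, some skew-symmetric $\Omega_0$ of maximal rank has $S_0^\top\Omega_0S_0=0$. The skew-symmetric matrices of maximal rank form one open orbit under congruence. So the matrices $cT^\top\Omega_0T$, with $c>0$ and $T$ in a small neighborhood of $I$, form an open cone. By the submersion property, there are nonempty open sets of PLGs, arbitrarily near the base point, whose $\Omega$ lies in this cone.

For such a PLG put $S=T^{-1}S_0$. Then $S^\top DS$ is symmetric and close to $I$. The matrix
$$R=DS(S^\top DS)^{-1}S^\top D^\top$$
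is positive semidefinite and close to $\pi_j$, so $R\in\mathcal R$. Finally $RS=DS$, which gives $d\le n+m-j$. ∎

## 3 The Hardness of Finding a Small LDS

By Theorem 1, linear algebra determines $d$ within a factor of 2. We now show that no efficient method achieves a smaller constant factor unless P = NP. Algorithms take and return rational numbers written in binary.

### 3.1 A Family of PLGs

Let $m=n=2k$, $N=n^2$ and $r=1-1/N$. Group the sensors into $k$ pairs. Let $\Theta$ be the block diagonal matrix that rotates pair $j$ by the argument of
$$\lambda_j=\frac{k+\mathrm ij}{k-\mathrm ij},\qquad j=1,\dots,k .$$
This matrix is rational and orthogonal. Its eigenvalues $\lambda_{\pm1},\dots,\lambda_{\pm k}$ satisfy $|\lambda_j-\lambda_l|\ge|j-l|/k$. Summing a geometric series gives
$$\Big|\frac1N\sum_{t=0}^{N-1}(\bar\lambda_j\lambda_l)^t\Big|\le\frac{2k}N=\frac1n\qquad(j\ne l). \tag{7}$$

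The family $\mathcal F_n$ consists of the standard PLGs with $Z_t=Y_{t+1}$, no actions, and
$$J=I,\quad G=r\Theta,\quad C_\eta=-G^\top,\quad\Sigma_\eta=(1+r^2)I,\quad\mu_0=0,\quad\Sigma_0=I+W,$$
where $W$ is symmetric and $\|W\|\le1/(4N)$. Only the initial variance varies within the family.

Here $f_0=GW$, $\Delta=GWG^\top-W$ and $D=I$. By (2),
$$a^\top Ka=|a|^2+\xi(a)^\top W\xi(a),\qquad \xi(a)=\sum_t(G^\top)^{t-1}a_t. \tag{8}$$
The Cauchy–Schwarz inequality gives $|\xi(a)|^2\le|a|^2/(1-r^2)\le N|a|^2$. So $\frac34I\preceq K\preceq\frac54I$, and these PLGs are valid.

Each has an explicit LDS of dimension $2n$. With i.i.d. $e_t\sim\mathcal N(0,I)$, take the latent state $(x_t,e_t)$ and
$$x_{t+1}=Gx_t+(1-r^2)e_t,\qquad Y_t=x_t-G^\top e_t,\qquad x_1\sim\mathcal N\big(0,\,W+(1-r^2)I\big). \tag{9}$$
Equivalence follows from (3).

If $W\succeq0$, then (8) describes white noise added to a decaying rotation with initial variance $W$, and $n$ dimensions suffice. If $W$ is indefinite, some pairs of sensors must move white noise into the latent state, as all of them do in (9). The pairs that avoid this cost must index a positive semidefinite principal submatrix of $W$. Choosing those pairs is the source of the hardness.

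**Theorem 3.** *For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish the following cases for a PLG in $\bigcup_n\mathcal F_n$ with rational parameters.*

- **Yes:** *There is an equivalent LDS of dimension at most $(1+\delta)n$, and it can be chosen with $R\succeq\frac12I$.*
- **No:** *Every LDS of dimension at most $(2-\delta)n$ is at total variation distance at least $1-e^{-\sqrt n}$ from the PLG on the first $n^2$ observations.*

### 3.2 Positive Principal Submatrices

We use the hardness of Label Cover (Arora et al. 1998; Raz 1998). An instance is a bipartite graph whose left vertices have equal degree, with a map $\phi_{vw}:[q]\to[q]$ on each edge. A labeling satisfies an edge if $\phi_{vw}$ sends the label of the left vertex $v$ to that of the right vertex $w$. For every $s>0$ there is a constant $q\ge1/s$ for which it is NP-hard to decide whether all edges can be satisfied or at most a fraction $s$ can.

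Write $\Pi_{TT}$ for the principal submatrix of $\Pi$ on the index set $T$.

**Lemma 2.** *Fix $\delta\in(0,1/3)$ and $b_0$. Given an integer $b\ge b_0$ and a rational symmetric matrix $\Pi$ of size $k=b^{16}$, whose eigenvalues have absolute values in $[1,b]$, it is NP-hard to distinguish the following cases.*

- **Yes:** *$\Pi_{TT}\succeq I$ for some $T$ with $|T|\ge(1-\delta)k$.*
- **No:** *Whenever $|T|\ge2\delta k$, the matrix $\Pi_{TT}$ has at least $k/b$ eigenvalues that are at most $-1$.*

*Proof.* Take a Label Cover instance with $s=\delta^2/4$. By taking disjoint copies, we may assume that it is larger than any given constant.

**Sparse solutions.** Introduce a variable $x_{v,\alpha}$ for each left vertex $v$ and label $\alpha$, and let $p$ be the number of variables. Define an affine space $\mathcal A\subseteq\mathbb R^p$ by two requirements:

- $\sum_\alpha x_{v,\alpha}=1$ for each $v$.
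- For each right vertex $w$ and label $\beta$, the sum $\sum_{\alpha:\phi_{vw}(\alpha)=\beta}x_{v,\alpha}$ is the same for all neighbors $v$ of $w$.

A satisfying labeling gives a 0/1 point of $\mathcal A$ in which a fraction $1/q$ of the coordinates are nonzero.

Now take a No instance and any $x\in\mathcal A$. Give each $w$ a label whose common sum is at least $1/q$. Each neighbor $v$ then has a matching label in the list $\mathcal L_v=\{\alpha:x_{v,\alpha}\ge q^{-2}\}$. Choosing left labels at random from these lists shows that the average of $1/|\mathcal L_v|$ is at most $s$. By convexity, the average of $|\mathcal L_v|$ is at least $1/s$. So at least a fraction $1/(sq)$ of the coordinates of $x$ are at least $q^{-2}$.

**Amplification.** Put $\ell=\lceil\delta q/2\rceil$, $c=\lceil2/\delta\rceil$ and $\gamma=1/(3q^2)$. Let $M$ have one row for each expression
$$c_1x_{i_1}+\dots+c_\ell x_{i_\ell},\qquad i_1,\dots,i_\ell\in[p],\quad c_1,\dots,c_\ell\in[c].$$
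It has $k_0=(cp)^\ell$ rows. In the Yes case, the 0/1 point $x$ makes at most a fraction $\ell/q\le\delta$ of the entries of $Mx$ nonzero.

In the No case, fix $x\in\mathcal A$ and pick a random row. The probability that no $x_{i_j}$ reaches $q^{-2}$ is at most $e^{-\ell/(sq)}\le e^{-2/\delta}<\delta/2$. If some $x_{i_j}$ does, then with the other coefficients fixed, at most one value of $c_j$ puts the sum in $[-\gamma,\gamma]$. Hence fewer than $\delta k_0$ entries of $Mx$ lie in $[-\gamma,\gamma]$.

**The matrix.** Let $x_*$ be the shortest point of $\mathcal A$, and let $E$ be the orthogonal projection onto $\mathcal A-x_*$. Both are rational and computable in polynomial time. If $\mathcal A$ is empty or $|x_*|^2>p$, we have a No instance and output $\Pi=-I$ of a suitable size. Otherwise set
$$\Pi_0=4\gamma^{-2}M(pE-x_*x_*^\top)M^\top .$$

In the Yes case, let $T$ index the zeros of $Mx$ for the 0/1 point $x=x_*+Ex$. For $z$ supported on $T$,
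$$(z^\top Mx_*)^2=(z^\top MEx)^2\le p\,|EM^\top z|^2,$$
so $(\Pi_0)_{TT}\succeq0$.

In the No case, suppose that $(\Pi_0)_{TT}\succeq-4I$, and let $M_T$ consist of the rows in $T$. Then $yy^\top\preceq ZZ^\top$, where $y=M_Tx_*$ and $Z=(\sqrt p\,M_TE\ \ \ \gamma I)$. This implies $y=Z\binom{g}{g'}$ for a vector $\binom g{g'}$ of length at most 1. The point $x=x_*-\sqrt p\,Eg\in\mathcal A$ then has $|M_Tx|\le\gamma$, so $|T|<\delta k_0$. Thus every principal submatrix of size at least $\delta k_0$ has an eigenvalue below $-4$.

The matrix $\Pi_0$ has at most one negative eigenvalue. So at least one of $\Pi_0+I$ and $\Pi_0+3I$ has no eigenvalue in $(-1,1)$. Call it $\Pi_1$; we can find it by testing whether its square is $\succeq I$. Also $\|\Pi_1\|\le4\gamma^{-2}pk_0(c\ell)^2+3\le k_0^3$ for large instances.

**Repetition.** Put $b=k_0^3$ and $k=b^{16}$, and let $\Pi$ be block diagonal with $k/k_0$ copies of $\Pi_1$. The Yes property is inherited from the blocks. A set of density $2\delta$ has density at least $\delta$ in at least a fraction $\delta$ of the blocks. In the No case each such block contributes an eigenvalue below $-1$, and $\delta k/k_0\ge k/b$. ∎

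### 3.3 Proof of Theorem 3

Apply Lemma 2 with $\delta/4$ in place of $\delta$, and with $b_0$ sufficiently large in terms of $\delta$. Take the member of $\mathcal F_n$ with
$$n=2k,\qquad W=\frac{\Pi\otimes I_2}{4Nb^2}.$$
Its moment data are reduced, since $J$ and $f_0$ are invertible.

**The Yes case.** Let $\pi$ project onto the pairs outside $T$, and put $R=I-\frac12\pi$. For a test sequence $a$, let $y=|\pi\xi(a)|$ and $x=|(I-\pi)\xi(a)|$. Since $\pi$ commutes with $G$, we have $y^2\le N\sum_t|\pi a_t|^2$. By (8),
$$a^\top(K-I\otimes R)a\ \ge\ \frac{y^2}{2N}+\frac{x^2-2bxy-by^2}{4Nb^2}\ \ge\ \frac{(x-by)^2}{4Nb^2}\ \ge\ 0 .$$
So $R\in\mathcal R$. The construction in Theorem 1 gives an LDS with this $R$, of dimension $n+\operatorname{rank}\pi\le(1+\delta)n$.

**The No case.** Take any LDS of dimension $d'\le(2-\delta)n$, with observation noise $R$ and covariance $K'$. Put $\varepsilon=b^{-3}$, and let $h$ be the number of eigenvalues of $K'_N-K_N$ that exceed $\varepsilon$ in absolute value. We claim that
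$$h\ge k/b. \tag{10}$$
Suppose otherwise. Then $h\le\delta n/4$, and the first three steps below lead to a contradiction.

*Step 1: $R$ is nearly the identity on a large subspace.* Let $t_0=N/2$. Consider the submatrix of $K'_N-I\otimes R$ with row times $s\ge t_0$ and column times $t\le t_0$. Its blocks are $HA^{s-t_0}\mathrm{Cov}[X_{t_0},HX_t]$, so its rank is at most $d'$. The same submatrix of $K_N-I\otimes R$ is therefore within $\varepsilon$ of a matrix of rank at most $d'+h$.

Let $O_0=G^{t_0-1}$. Let $O_-$ and $O_+$ stack the matrices $G^{t-1}$ for $1\le t<t_0$ and for $t_0<t\le N$, respectively. By (8), the latter submatrix is
$$\begin{pmatrix}I-R+O_0WO_0^\top&O_0WO_-^\top\\ O_+WO_0^\top&O_+WO_-^\top\end{pmatrix}.$$
Since $r^{N-1}\ge1/e$, we have $O_\pm^\top O_\pm=c_\pm I$ with $c_\pm\ge N/16$.

Subtract $O_0O_+^\top/c_+$ times the second block row from the first. Then subtract the second block column times $O_-O_0^\top/c_-$ from the first. Each operation has norm at most 2, so the result
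$$\operatorname{diag}(I-R,\ O_+WO_-^\top)$$
has at most $d'+h$ singular values above $4\varepsilon$. Its second block has $n$ singular values of size at least $1/(64b^2)>4\varepsilon$.

Let $V$ be spanned by the eigenvectors of $I-R$ with eigenvalues in $[-4\varepsilon,4\varepsilon]$. It follows that
$$\dim V\ge2n-d'-h\ge\tfrac34\delta n .$$
Take $a=(a_1,\dots,a_N)$ with each $a_t$ in the complexification of $V$. Since $K'\succeq I\otimes R$, (8) gives
$$a^*(K'_N-K_N)a\ \ge\ -4\varepsilon|a|^2-\xi(a)^*W\xi(a). \tag{11}$$

*Step 2: $V$ involves many pairs.* Let $g_j$ equal $(1,\mathrm i)/\sqrt2$ on pair $j$ and zero elsewhere, so that $\Theta^\top g_j=\lambda_jg_j$. These vectors and their conjugates form an orthonormal basis. Let $\pi_V$ be the orthogonal projection onto $V$, and put
$$T=\{j:|\pi_Vg_j|^2\ge\delta/4\}.$$
Then $\dim V=2\sum_j|\pi_Vg_j|^2\le2|T|+\delta n/4$, so $|T|\ge\delta k/2$. By Lemma 2 there is a subspace $\mathcal Z\subseteq\mathbb C^T$, of dimension at least $k/b$, on which $z^*\Pi_{TT}z\le-|z|^2$.

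For $j\in T$ put $v_j=\pi_Vg_j/|\pi_Vg_j|^2$. Then $g_j^*v_j=1$ and $|v_j|\le\kappa:=2/\sqrt\delta$.

*Step 3: filtering separates the pairs.* The vector $v_j$ may mix many pairs, but each pair rotates at its own frequency. For $z\in\mathcal Z$, define
$$a_t=\frac1N\sum_{j\in T}z_j(r\lambda_j)^{-(t-1)}v_j,\qquad t=1,\dots,N .$$
By (7), the matrix $\frac1N\sum_{t=0}^{N-1}(\bar\lambda_j\Theta^\top)^t$ is within $1/n$ of $g_jg_j^*$. Therefore
$$\Big|\xi(a)-\sum_jz_jg_j\Big|\le\frac\kappa n\sum_j|z_j|\le\frac{\kappa|z|}{\sqrt n}.$$
In particular, the linear map $z\mapsto a$ is injective. Expanding $|a|^2$ and using (7) again gives
$$|a|^2\le\frac{e^2\kappa^2}N\Big(|z|^2+\frac1n\Big(\sum_j|z_j|\Big)^2\Big)\le\frac{12\kappa^2}N|z|^2 .$$

Since $n=2b^{16}$, we have $b(2\kappa/\sqrt n+\kappa^2/n)\le\frac12$. So for $z\ne0$,
$$-\xi(a)^*W\xi(a)\ \ge\ \frac{|z|^2}{8Nb^2}\ \ge\ \frac{|a|^2}{96\kappa^2b^2}\ >\ 5\varepsilon|a|^2 .$$
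By (11), $K'_N-K_N$ has at least $\dim\mathcal Z\ge k/b$ eigenvalues above $\varepsilon$. This contradiction proves (10).

*Step 4: total variation.* Let $\beta_i$ be the eigenvalues of $K_N^{-1/2}K'_NK_N^{-1/2}$, and put
$$\rho=\frac{\det K_N\,\det K'_N}{\det\big((K_N+K'_N)/2\big)^2}=\prod_i\Big(1-\Big(\frac{\beta_i-1}{\beta_i+1}\Big)^2\Big).$$
For Gaussian densities $p,p'$ with these covariances and any means, $\int\sqrt{pp'}\le\rho^{1/4}$. Since $\min(p,p')\le\sqrt{pp'}$, their total variation distance satisfies
$$1-\mathrm{TV}\le\rho^{1/4}. \tag{12}$$
This also holds if $K'_N$ is singular, because then $\mathrm{TV}=1$.

By (10) and $\|K_N\|\le\frac54$, at least $k/b$ of the $\beta_i$ have $|\beta_i-1|\ge\frac45\varepsilon$. For each of them $|\beta_i-1|/(\beta_i+1)\ge\varepsilon/3$. Hence
$$\rho^{1/4}\le\exp\Big(-\frac{k\varepsilon^2}{36b}\Big)=e^{-b^9/36}\le e^{-\sqrt n}. \tag{13}$$
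Together with (12), this proves the theorem. ∎

### 3.4 Consequences for Estimation

Because Theorem 3 rules out approximate models as well as exact ones, it applies to algorithms that work from data. Samples are supplied to polynomially many bits.

**Theorem 4.** *Fix $\epsilon\in(0,1)$.*

*(a) Given a valid PLG or an LDS, a number between $d$ and $2d$ can be computed in polynomial time. For either kind of input, computing a number between $d$ and $(2-\epsilon)d$ is NP-hard.*

*(b) Let $0<\alpha<1$. From $O(n^6/\alpha^2)$ trajectories of an unknown member of $\mathcal F_n$, a polynomial-time algorithm finds, with probability at least $2/3$, an $n$-dimensional PLG and an equivalent $2n$-dimensional LDS within total variation distance $\alpha$ of that member at every horizon.*

*(c) Suppose that a randomized polynomial-time algorithm receives $d_0$ and can sample trajectories of length $n^2$ from any member of $\mathcal F_n$ with $d\le d_0$. Suppose that, with probability at least $2/3$, it returns an LDS of dimension at most $(2-\epsilon)d_0$ within total variation distance $0.99$ at that length. Then NP = RP.*

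*(d) Suppose that a polynomial-time algorithm receives $d_0$ and any set of equal-length trajectories with nonsingular sample covariance. Suppose that it returns an LDS of dimension at most $(2-\epsilon)d_0$ whose average log-likelihood per trajectory is at most 1 below the supremum over LDSs of dimension at most $d_0$. Then P = NP.*

*Proof.* We use Theorem 3 with $\delta=\epsilon/3$ and $d_0=\lfloor(1+\delta)n\rfloor$, so that $(2-\epsilon)d_0\le(2-\delta)n$.

(a) Reduce the moment data and return twice their size. Theorem 1 gives the guarantee. Hardness follows from Theorem 3, using (9) when the input must be an LDS.

(b) Let $I+\widehat W$ be the sample second moment of the first observation over $n_s$ trajectories. Then $\mathrm E\|\widehat W-W\|_F^2=O(n^2/n_s)$. For any small constant $c$, the stated sample size gives $N\|\widehat W-W\|_F\le c\alpha$ with probability at least $2/3$. In that event $\widehat W$ defines a valid PLG and an LDS (9). By (8), $\|\widehat K-K\|_F\le c\alpha$. Both covariances lie between $\frac12I$ and $2I$, so the Kullback–Leibler (KL) divergence is $O(c^2\alpha^2)$ at every horizon. Pinsker's inequality finishes the proof.

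(c) Given an instance of Theorem 3, simulate its trajectories with negligible error and run the algorithm for its allotted time. Accept if it returns an LDS of dimension at most $(2-\delta)n$ with $\rho\ge10^{-8}$. The number $\rho$ is rational and can be computed exactly in polynomial time. By (12), we accept a Yes instance whenever the algorithm succeeds. By (13), we never accept a No instance.

(d) Form $2nN$ trajectories by multiplying the columns of $K_N^{1/2}$ by $\pm\sqrt{nN}$. Round them, keeping opposite pairs opposite, so that their sample covariance $\widetilde K$ satisfies
$$\mathrm{KL}\big(\mathcal N(0,\widetilde K)\,\big\|\,\mathcal N(0,K_N)\big)\le10^{-4}.$$
This takes polynomial time, since $\|K_N-I\|\le\frac14$. The average log-likelihood of any Gaussian model is a constant minus the KL divergence from $\mathcal N(0,\widetilde K)$ to that model. On a Yes instance, the returned LDS therefore has divergence at most $1+10^{-4}$. By Pinsker's inequality and the triangle inequality, it is within total variation distance $0.99$ of the PLG. The test in (c) now decides the instance deterministically. ∎

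## 4 Related Work

Two bodies of work bear on these results: stochastic realization theory, and the complexity of fitting latent variable models.

When the noise sources may be correlated, as in (1), the minimal dimension of a stationary process is the rank of a Hankel matrix (Akaike 1974; Faurre 1976). Gevers & Kailath (1973) construct innovations models from covariances that need not be stationary, and Lindquist & Pavon (1984) study the structure of discrete-time models of vector processes. The proof of Theorem 1 uses tools from this tradition. The matrix $P$ is the required supply of Willems (1972), and the difference $K(s+1,t+1)-K(s,t)$ is the displacement of Kailath, Kung, & Morf (1979).

It is known that independent noise restricts what a model of fixed dimension can express. Hyndman et al. (2008) discuss this for forecasting models. Desbouvries, Petetin, & Salaün (2023) study it for scalar stationary processes, in the closest earlier comparison that we know. Theorem 2 measures the restriction in the vector case, where it can double the dimension on an open set of models.

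Efficient identification algorithms recover system matrices or Kalman gains under suitable conditioning assumptions (Tsiamis & Pappas 2019; Bakshi et al. 2023). They do not promise independent noise covariances of nearly minimal dimension, so they do not conflict with Theorem 4. Indeed, (9) is a model of dimension $n$ if correlated noise is allowed.

The closest hardness results that we know impose other constraints. Tunçel, Vavasis, & Xu (2022) prove NP-hardness of minimum-rank factor analysis, including versions that permit small perturbations. There the noise covariance must be diagonal, whereas our $R$ is unrestricted. Liu (2026) proves that minimal realization with entrywise nonnegative matrices is complete for the existential theory of the reals. Abe & Warmuth (1992) prove hardness of training probabilistic automata. We know of no earlier approximation threshold for the dimension of an LDS.

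The first step of Lemma 2 follows the approach of Arora et al. (1997). The gap between satisfying almost all and almost none of a system of real linear equations appears in Guruswami & Raghavendra (2009). We gave a proof because the passage to principal submatrices needs explicit margins. Deriving hardness of learning from hardness of finding a small representation, as in Theorem 4(c), goes back to Pitt & Valiant (1988).

## 5 Conclusion

An LDS can always be rewritten as a PLG of the same dimension. In the other direction, almost every valid standard PLG whose skyline includes all $m$ sensors needs at least $\lfloor m/2\rfloor$ extra dimensions. Doubling the dimension always suffices, and unless P = NP, 2 is the best constant factor within which the necessary dimension can be estimated efficiently.

This gives a precise form to the claim that predictive state is easier to learn. On our family of systems, one sample covariance yields an accurate PLG. Unless NP = RP, no efficient learner always yields an accurate LDS within a factor $2-\epsilon$ of the necessary dimension.

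Our hard instances place all of their difficulty in the initial variance. Whether the threshold is still 2 for stationary processes remains open.
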